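# Model Size and the Worst-Case Optimality of Information Criteria with Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

When every sparse working model is wrong, a selection rule should come close in Kullback–Leibler divergence to the best model with $s$ covariates, while reporting few covariates itself. We determine how close it can come when it may report at most $K$ of the $p$ covariates. The rates below are for the Gaussian linear working model, in the worst case over fixed designs and over means with bounded misspecification per observation. They assume that $p$ exceeds a fixed power of $n$ and that $K\log p$ is at most a small multiple of $n$.

Write $\varepsilon=s(\log p)/n$. For $K=ms$ with $m$ an integer, the best information criterion whose penalty is a nondecreasing function of model size has excess divergence of exact order $\varepsilon^{1-2^{-m}}$ per observation. No nonrandom rescaling of the penalty of HGBIC$_p$ does better than order $(\varepsilon/m)^{1/2}$. The minimax rate over all procedures is $\varepsilon+\{(2-K/s)_+\varepsilon\}^{1/2}$ for every $K\ge s$. Hence, as $\varepsilon\to0$, the rate $\varepsilon$ requires a budget of about $2s$ covariates for the best procedure, about $s\log_2\log(1/\varepsilon)$ for the best such criterion, and at least order $n/\log p$ for HGBIC$_p$.

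The upper bounds extend to generalized linear models with a strongly convex cumulant function and sub-Gaussian errors. The lower bounds use nearly collinear designs, the main ones built from parity-check codes.

## 1 Introduction

In a regression with many more covariates than observations, a sparse model is usually chosen because it can be read and used, and seldom because it is believed. The analyst then wants a fit nearly as good as the best model of a given size, and a list of covariates that is not much longer. Information criteria are the standard way to balance these demands. This paper asks how well they can do so.

The classical criteria are AIC [2] and BIC [21], with high-dimensional versions in [8, 11]. Lv and Liu [17] rederived the classical criteria for misspecified generalized linear models. Demirkaya, Feng, Basu and Lv [9] carried this program to ultra-high dimensions. They proposed HGBIC$_p$ and its rescaled versions HGBIC$_{p,\zeta}$, and left open whether these criteria are optimal under misspecification. Their consistency theorem assumes a gap between competing models in a criterion evaluated at the observed response. Near-ties between different wrong models are thereby excluded. We will see that such ties determine the worst-case performance.

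Two lines of earlier work bear on the question. Oracle inequalities for penalized likelihood under misspecification appear in [1, 6, 7, 22]. They typically multiply the approximation error by a constant larger than one, which does not identify the excess divergence when that error is of order $n$. Aggregation methods have leading constant one [18, 19], but do not control the number of covariates reported. For a finite dictionary, it is known that selecting one element is suboptimal [15] and that combining two suffices [5, 13]; see also [16]. These results do not say what an information criterion can achieve with an enlarged budget, or what any procedure can achieve with a budget strictly between $s$ and $2s$.

An informal example with $s=1$ shows the difficulty. Suppose that two orthogonal covariates explain nearly equal amounts, each of order $n$. Their log-likelihoods differ by noise of order $n^{1/2}$, so a rule that reports only one of them can lose that much. Reporting both removes the loss. But a criterion allowed two covariates may meet a nearly collinear pair, useful only as a pair, that nearly ties with a third covariate. It cannot report all three. To keep noise from deciding this tie, it must charge about $n^{1/2}$ for a pair. It then declines to merge two single covariates that each explain about $n^{1/2}$, and loses about $n^{1/4}$. Each further unit of budget removes one more square root.

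We make this mechanism precise in high dimensions. Consider the Gaussian linear working model, all fixed designs, and all means whose best $s$-covariate approximation has divergence at most $n$. Assume $p\ge(2n)^{C_0}$ and $C_0K\log p\le n$ for a large constant $C_0$, and put $\varepsilon=s(\log p)/n$. The best worst-case excess divergence per observation has the following exact orders.

| Class of rules | Rate | Budget needed for rate $\varepsilon$, as $\varepsilon\to0$ |
|---|---|---|
| Penalty nondecreasing in size, $K=ms$ | $\varepsilon^{1-2^{-m}}$ | $s\{\log_2\log(1/\varepsilon)+O(1)\}$ |
| Penalty linear in size | $\varepsilon+(\varepsilon s/K)^{1/2}$ | order $n/\log p$ |
| All procedures | $\varepsilon+\{(2-K/s)_+\varepsilon\}^{1/2}$ | $\{2-o(1)\}s$ |

The first row is our main result. The lower bound in the second row also holds for every HGBIC$_{p,\zeta}$. This answers the question of [9] in the negative for worst-case divergence with $2s\le K=o(n/\log p)$. The third row supplies the benchmark, and shows that $1.99s$ covariates give no better rate than $s$. We also show that when $K/s$ is bounded and $s\log p=n^{o(1)}$, no penalty that is independent of the response attains the rate $\varepsilon$, even if it is tailored to the design.

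The upper bound in the third row for $K\ge2s$ is in substance that of Audibert's star estimator [5], and the lower bound $\varepsilon$ is classical [19]. The main new tool is a design with exponentially many equally good models, none of which can be improved without nearly doubling its size. It combines low-density parity checks [14], the distance amplification of [3], and an encoding of labels by columns familiar from hardness proofs [4, 12].

Section 2 sets up the problem and the procedures. Section 3 states the results, and Section 4 discusses their scope. Appendix A proves the theorems, using lemmas proved in Appendix B.

## 2 Parsimonious model selection with misspecification

### 2.1 Model misspecification

We use the fixed-design framework of [9]. The response $Y\in\mathbb R^n$ has independent components and an arbitrary mean $\mu$. Write $W=Y-\mu$. The design $Z$ is an arbitrary $n\times p$ matrix. Up to a term free of $\theta$, the working log-likelihood is
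$$\ell(\theta)=Y^T\theta-\sum_{i=1}^n b(\theta_i),\qquad \theta\in\Theta^n,$$
where $\Theta$ is a closed interval containing zero.

A model is a set $M\subset\{1,\dots,p\}$. Let $P_M$ be the orthogonal projection onto the span of its columns, and $\Theta_M$ the intersection of that span with $\Theta^n$. Let $\widehat\theta_M$ maximize $\ell$ over $\Theta_M$. Define
$$I(\theta)=\max_{\theta'\in\Theta^n}E\ell(\theta')-E\ell(\theta).$$
This is the Kullback–Leibler divergence of the working distribution from the truth, less that of the best saturated model. In the Gaussian linear model, $I(\theta)=\|\theta-\mu\|^2/2$.

Fix integers $1\le s\le K$ with $2s\le p$. A *procedure with budget $K$* returns a vector $\widehat\theta\in\Theta_{\widehat M}$ with $|\widehat M|\le K$. Its regret is
$$\mathrm{Reg}=I(\widehat\theta)-I_s,\qquad I_s=\min_{|M|\le s}\ \min_{\theta\in\Theta_M}I(\theta).$$
Thus $I_s$ measures the misspecification of the best $s$-covariate model. Throughout, $\Delta$ is an upper bound on $I_s$, and
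$$u=s\log p .$$

### 2.2 Information criteria with a size budget

Let $\widehat H_M$ be the plug-in covariance contrast matrix of [9], and put
$$\widehat T(M)=\mathrm{tr}(\widehat H_M)-\log|\widehat H_M|\ge0,\qquad \widehat T(\emptyset)=0 .$$
We need this term only in the linear model. There $\widehat H_M$ has the eigenvalues of $Q^T\mathrm{diag}(e_1^2,\dots,e_n^2)Q$, where $e=Y-P_MY$ and the columns of $Q$ form an orthonormal basis of the model's span. We use this expression also for models of deficient rank.

**Definition 1.** An *information criterion with budget $K$* returns $\widehat\theta_{\widehat M}$, where $\widehat M$ minimizes
$$-2\ell(\widehat\theta_M)+2\{\varphi(|M|)+\xi\,\widehat T(M)\}. \tag{1}$$
Here $\xi\ge0$, and $\varphi$ is a nondecreasing function with values in $[0,\infty]$, with $\varphi(0)=0$ and $\varphi(d)=\infty$ for $d>K$. Both may depend on $n,p,s,K,\Delta$. Ties are broken arbitrarily.

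AIC, BIC and the criteria of [8, 11] have $\xi=0$. The criterion HGBIC$_{p,\zeta}$ has $\varphi(d)=\zeta d\log(pn^{1/2})$ for $d\le K$ and $\xi=\zeta/2$. Taking $\zeta=1$ gives HGBIC$_p$.

**Definition 2.** For an integer $m\ge1$ and a constant $\kappa\ge1$, let $\rho=(1+\Delta/u)^{2^{-m}}$. The *repeated-squaring criterion* has $\xi=0$ and
$$\varphi(d)=\kappa\,d\,(\log p)\,\rho^{\,2^{\lceil d/s\rceil-1}}\quad(1\le d\le ms),\qquad \varphi(d)=\infty\quad(d>ms).$$

The next procedure is not an information criterion.

**Definition 3.** The *anchored rule* first finds a model $\widehat A$ of size $s$ with the largest likelihood. It then returns the fit with the largest likelihood among all models that contain $\widehat A$ and have size at most $\min(K,2s)$.

## 3 Worst-case properties of information criteria

### 3.1 Technical conditions

The upper bounds use the first condition below, and the lower bounds use the second.

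**Condition 1.** For some $c_0,\sigma>0$, we have $b''\ge c_0$ on $\Theta$, and $E\exp(tW_i)\le\exp(\sigma^2t^2/2)$ for all $i$ and all real $t$.

**Condition 2.** The working model is Gaussian linear, with $b(\theta)=\theta^2/2$ and $\Theta=\mathbb R$, and $W$ is standard normal. For a sufficiently large absolute constant $C_0$,
$$C_0K\log p\le n\le p,\qquad (2K)^{C_0}\le p,\qquad 0\le\Delta\le n .$$

Condition 1 covers linear regression, and logistic regression with bounded $\Theta$. It does not restrict the design. Condition 2 implies Condition 1.

Under Condition 2, the *risk* of a procedure is
$$\mathcal R=\sup\{E(\mathrm{Reg})_+:\ Z\in\mathbb R^{n\times p},\ \mu\in\mathbb R^n,\ I_s\le\Delta\}.$$
The constants $c,C>0$ may change from line to line. They depend only on $(c_0,\sigma)$ in upper bounds, and are absolute in lower bounds unless a subscript shows otherwise.

### 3.2 The best information criterion

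**Theorem 1.** *Let $m\ge1$ be an integer.*

*(i) Assume Condition 1, $K\ge ms$ and $I_s\le\Delta\le p$. For a suitable $\kappa=\kappa(c_0,\sigma)$, the repeated-squaring criterion satisfies*
$$E(\mathrm{Reg})_+\le C\,u\,(1+\Delta/u)^{2^{-m}} .$$

*(ii) Assume Condition 2 and $K\le(m+1-\eta)s$ for some $\eta\in(0,1/3]$. Every information criterion with budget $K$ and $\xi\le1$ satisfies*
$$\mathcal R\ge c_\eta\,u\,(1+\Delta/u)^{2^{-m}} .$$

The constants do not depend on $m$, and the bounds match for $ms\le K\le(m+1-\eta)s$. The rate therefore improves in steps, near the multiples of $s$. Including the term $\widehat T$ with a weight $\xi\le1$ does not improve it.

### 3.3 Linear penalties and HGBIC$_p$

**Theorem 2.** *Consider criteria with $\varphi(d)=\lambda d$ for $d\le K$.*

*(i) Assume Condition 1 and $I_s\le\Delta\le p$. Take $\xi=0$ and $\lambda=\kappa\{\log p+(\Delta\log p/K)^{1/2}\}$ with a suitable $\kappa=\kappa(c_0,\sigma)$. Then*
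$$E(\mathrm{Reg})_+\le C\{u+s(\Delta\log p/K)^{1/2}\}.$$

*(ii) Assume Condition 2. For all $\lambda\ge0$ and $0\le\xi\le\lambda/\log p$,*
$$\mathcal R\ge c\{u+s(\Delta\log p/K)^{1/2}\}.$$
*In particular, this holds for HGBIC$_{p,\zeta}$ with any nonrandom $\zeta>0$.*

Comparison with Theorem 1 shows that the shape of the penalty matters. Rescaling a linear penalty cannot replace the rapid growth in Definition 2.

### 3.4 The minimax rate over all procedures

**Theorem 3.** *Put $r=(2s-K)_+$.*

*(i) Under Condition 1, the anchored rule satisfies*
$$E(\mathrm{Reg})_+\le C\{u+(I_s\,r\log p)^{1/2}\}.$$

*(ii) Under Condition 2, every procedure with budget $K$ satisfies*
$$\mathcal R\ge c\{u+(\Delta\,r\log p)^{1/2}\}.$$

The anchored rule needs no knowledge of $\Delta$, $\sigma$ or $c_0$. The second term describes the joint effect of misspecification, dimensionality and parsimony. The three enter through their product, and the term vanishes if the sparse model is correct or if $K\ge2s$.

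**Corollary 1.** *Consider a sequence of Gaussian linear problems with $p\ge(2n)^{C_0}$, $\Delta=n$ and $\varepsilon=u/n\to0$.*

*(a) Risk $O(u)$ is attainable with $K=2s$, and is attainable only if $K\ge\{2-o(1)\}s$.*

*(b) It is attainable by a criterion with $\xi\le1$ if and only if $K/s\ge\log_2\log(1/\varepsilon)-O(1)$.*

*(c) It is attainable by a linear penalty with $\xi=0$ if and only if $K(\log p)/n$ is bounded away from zero. This condition is also necessary for HGBIC$_{p,\zeta}$.*

When $C_0K\log p\le n$, the necessity claims follow by substituting $\Delta=n$ in Theorems 1–3, with $m=\lceil K/s\rceil$ in Theorem 1(ii). Otherwise $K>s/(C_0\varepsilon)$ and they hold trivially. The sufficiency claims follow from the three upper bounds, with $m=\lfloor K/s\rfloor$.

### 3.5 Arbitrary prior probabilities

The Bayesian principle used in [9, 17] converts prior probabilities of models into a penalty. One might hope that a prior adapted to the design would remove the loss in Theorem 1.

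**Theorem 4.** *Assume Condition 2. Put $m=\lfloor K/s\rfloor$ and $\alpha_m=2^{-2^{m+1}}$. There is a design $Z$ with the following property. Let $\pi(M)\in\mathbb R\cup\{\infty\}$ be any nonrandom penalty on the models of size at most $K$, not identically infinite. Then the rule minimizing $-2\ell(\widehat\theta_M)+2\pi(M)$ satisfies*
$$\sup_{\mu:\,I_s\le\Delta}E(\mathrm{Reg})_+\ge\Delta^{\alpha_m}/200-K .$$

If $\Delta=n$, $K/s$ is bounded and $u=n^{o(1)}$, this bound exceeds $u$ by a power of $n$. We do not claim that the exponent $\alpha_m$ is sharp.

## 4 Discussions

In the setting of Corollary 1, suitably chosen information criteria are rate-optimal for $K\le(2-\eta)s$, and again once $K/s$ reaches $\log_2\log(1/\varepsilon)$. They are suboptimal at every fixed ratio $K/s\ge2$. In all our lower bounds, the population covariance contrast matrix of every full-rank model is the identity. That matrix therefore does not register the effect of misspecification studied here.

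The results have several limits.

- They concern guarantees that hold for every design. The designs in the lower bounds are nearly collinear and fall outside the sparse eigenvalue condition of [9].
- The lower bounds are proved only for the Gaussian linear working model.
- The constants are not optimized, the procedures require subset search, and we report no numerical studies.
- The exact rate of criteria just below a multiple of $s$ remains open, as does the exact rate for design-dependent penalties.

## A Proofs of main results

Put $F(\theta)=I(\theta)-W^T\theta$, which equals $-\ell(\theta)$ plus a constant. Let $\theta^*\in\Theta_S$, with $|S|=s$, attain $I_s$. Under Condition 1, both $I$ and $F$ are $c_0$-strongly convex on $\Theta^n$. Hence
$$F(\theta)-F(\widehat\theta_M)\ge\tfrac{c_0}{2}\|\theta-\widehat\theta_M\|^2\qquad(\theta\in\Theta_M). \tag{2}$$
Comparing two points with the minimizer of $I$ on $\Theta^n$ gives
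$$\tfrac{c_0}{4}\|\theta-\theta'\|^2\le I(\theta)+I(\theta'). \tag{3}$$
In the Gaussian linear model, for any model $M$ of size at most $s$,
$$\mathrm{Reg}\ge\tfrac12\big(\|P_M\mu\|^2-\|P_{\widehat M}\mu\|^2\big). \tag{4}$$

### A.1 Proof of Theorem 1

**Part (i).** We apply Lemma 2, and must bound the quantity $\Psi(d)$ defined there for $0\le d\le ms$. Let $j=\max(1,\lceil d/s\rceil)$, so that $(d+s)\log p\le2ju$.

If $j<m$, then $\varphi(d+s)\le2\kappa ju\rho^{2^j}$. If $j=m$, then $\Delta\le u\rho^{2^j}$. In both cases,
$$\Psi(d)\le4\kappa^{1/2}ju\rho^{2^{j-1}} .$$
Choose $\kappa^{1/2}\ge16C_1$. For $j\ge2$ we have $d\ge js/2$, and hence $C_1\Psi(d)\le\varphi(d)/2$. For $j=1$ we have $C_1\Psi(d)\le\kappa u\rho$. Since $\varphi(s)=\kappa u\rho$, Lemma 2 gives $E(\mathrm{Reg})_+\le3\kappa u\rho+C$.

**Part (ii).** We may assume $\mathcal R<\infty$. Define
$$d_1=s,\qquad d_2=\lfloor(2-\eta)s\rfloor+1,\qquad d_{j+1}=d_j+s\quad(j\ge2).$$
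Then $s\le d_j\le js$ and $d_{m+1}>K$. Since $d_j>5s/3$ for $j\ge2$, we have for every $j\ge1$
$$d_j\le d_{j+1}-1\le\min\{d_j+s-1,\ (2-\eta)d_j\}. \tag{5}$$

Let $c_\eta\le1\le C_\eta$ be the constants of Lemma 6. Put
$$Q=C_*\mathcal R/u,\qquad B_j=(c_\eta/2)^2\,u\,Q^{2^{j-1}} .$$
Lemma 5 gives $u\le C\mathcal R$ and $\varphi(s)\le C\mathcal R$. If $Q\ge2$, then $B_j\ge jB_1$. We can therefore choose $C_*$, depending only on $\eta$, so that
$$Q\ge2,\qquad\varphi(s)\le B_1,\qquad B_j\ge\max(\mathcal R,\ C_\eta ju)\quad(j\ge1).$$

Suppose that $B_{m+1}\le\Delta$. We show by induction that $\varphi(d_j)\le B_j$ for all $j\le m+1$. This holds for $j=1$. Assume it for some $j\le m$. Then $\varphi(d_j)$ is finite, so $d_j\le K$.

By (5), Lemma 6 applies with $d=d_j$, $k=d_{j+1}-1$ and $B=B_{j+1}$. Its parameter $\delta$ satisfies
$$\delta\ge c_\eta(B_{j+1}u)^{1/2}=2B_j\ge\varphi(d_j)+\xi C_\eta d_j\log p .$$
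If $\varphi(d_{j+1})\ge B_{j+1}$, the lemma gives $\mathcal R\ge3B_j/2\ge3\mathcal R/2$, which is impossible. This completes the induction.

But $\varphi(d_{m+1})=\infty$. The supposition is therefore false, and $\Delta<B_{m+1}\le uQ^{2^m}$. It follows that $(1+\Delta/u)^{2^{-m}}\le2Q=2C_*\mathcal R/u$. ∎

### A.2 Proof of Theorem 2

**Part (i).** We again use Lemma 2. If $d+s\le K$, then $\varphi(d+s)=\lambda(d+s)$. If $d+s>K$, then
$$\{\Delta(d+s)\log p\}^{1/2}\le(d+s)(\Delta\log p/K)^{1/2}.$$
In both cases $\Psi(d)\le2\kappa^{-1/2}\lambda(d+s)$. With $\kappa^{1/2}\ge\max(1,4C_1)$, Lemma 2 gives $E(\mathrm{Reg})_+\le3\lambda s+C$.

**Part (ii).** Lemma 5(a) gives $\mathcal R\ge cu$. This proves the claim if $\Delta<C_{1/3}K\log p$.

Otherwise apply Lemma 6 with $\eta=1/3$, $d=k=K$ and $B=\Delta$. Then $\delta=c_{1/3}(\Delta K\log p)^{1/2}$ and $\varphi(K+1)=\infty$. If $(1+C_{1/3})\lambda K\le\delta$, the lemma gives $\mathcal R\ge3\delta/4$. If not, Lemma 5(b) gives $\mathcal R\ge c\lambda s\ge cs\delta/K$. In both cases $\mathcal R\ge cs\delta/K$, as required. ∎

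### A.3 Proof of Theorem 3

**Part (i).** For each set $T$ of $r$ covariates, fix a minimizer $h_T$ of $I$ over
$$\bigcup\{\Theta_M:M\supset T,\ |M|=s\}.$$
Take $h_\emptyset=\theta^*$ when $r=0$. These vectors are nonrandom. Define
$$x=\max_{|M|\le2s}\|P_MW\|,\qquad y=\max_{|T|=r}\frac{\{W^T(h_T-\theta^*)\}_+}{\|h_T-\theta^*\|},$$
with $0/0=0$. Lemma 1 gives $Ex^2\le Cu$. Also $y\le x$. Since $y$ is a maximum over at most $p^r$ sub-Gaussian variables, and is zero when $r=0$, we have $Ey\le C(r\log p)^{1/2}$.

Let $g=\widehat\theta_{\widehat A}$, and let $f$ be the output of the rule. Choose any $T\subset\widehat A$ of size $r$, and put
$$h=h_T,\qquad D=\|g-h\|,\qquad G=F(g)-F(f).$$
By definition $I(h)\le I(g)$, so $F(h)-F(g)\le xD$. The models of $g$ and $h$ share $T$, so their union has size at most $2s-r=\min(K,2s)$. The midpoint $(g+h)/2$ is thus available in the second step of the rule. Strong convexity and (2) give
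$$G\ge\tfrac{c_0}{8}D^2-\tfrac12xD,\qquad G\ge\tfrac{c_0}{2}\|f-g\|^2 .$$
Now use $F(g)\le F(\theta^*)$, and apply each of these bounds to one half of $G$:
$$\mathrm{Reg}\le-G+x\|f-g\|+xD+y\|h-\theta^*\|\le Cx^2+y\|h-\theta^*\| .$$

It remains to bound the last norm. We have $I(h)\le I(g)\le I_s+x\|g-\theta^*\|$. Applying (3) first to $(g,\theta^*)$ and then to $(h,\theta^*)$ gives $\|h-\theta^*\|\le C(I_s^{1/2}+x)$. Hence $\mathrm{Reg}\le Cx^2+CyI_s^{1/2}$, and we take expectations.

**Part (ii).** By Lemma 5(a), we may assume $r\ge1$ and $\Delta\ge3u$. Take the construction of Lemma 4 with $d=s$, and realize it by Lemma 3 with $k=K=2s-r$. Put $a=\Delta^{1/2}$ and $\nu=N^{1/2}/2$, so that $a\ge3\nu$. For $\omega\in\Omega$, let
$$\mu_\omega=(a,\omega/2)\in\mathbb R^{1+N}.$$
Then $I_s\le\|\mu_\omega\|^2/2\le\Delta$. The projection of $\mu_\omega$ on the model $M_\omega$ has length at least $(a+\nu)/\sqrt2$.

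Fix $M$ with $|M|\le K$. Suppose first that $U_M$ is spanned by $(1,w/\sqrt N)$, where $w$ has odd integer entries. Put $\omega(M)=\mathrm{sign}(w)$ and $q=\|w\|/\sqrt N\ge1$. Let $h$ be the fraction of coordinates where $\omega(M)$ and $\omega$ differ. Since every $|w_j|\ge1$,
$$-q\le\omega^Tw/N\le q-2h .$$
The projection of $\mu_\omega$ on $U_M$ therefore has length
$$\frac{|a+\nu\,\omega^Tw/N|}{(1+q^2)^{1/2}}\le\sqrt2\,\frac{a-2\nu h+\nu q}{1+q}\le\frac{a+\nu-2\nu h}{\sqrt2}.$$
The last step holds because $a-2\nu h\ge\nu$, so the middle expression is nonincreasing in $q$.

Suppose instead that the first coordinate vanishes on $U_M$. Then the length is at most $\nu\le(a-\nu)/\sqrt2$, and the same bound holds for any choice of $\omega(M)$. By (4), with $h$ computed for the selected model,
$$\mathrm{Reg}\ge\tfrac14\{(a+\nu)^2-(a+\nu-2\nu h)^2\}-o(1)\ge a\nu h-o(1).$$

Let $\omega$ be uniform on $\Omega$. Its mutual information with $Y$ is at most $N/8$. A Hamming ball of radius $N/10$ has at most $2^{0.47N}$ points. Fano's inequality for approximate recovery [10] gives
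$$P(h\le1/10)\le\frac{N/8+\log2}{\log(|\Omega|/2^{0.47N})}\le\frac12 .$$
Thus $\mathcal R\ge a\nu/20\ge c(\Delta r\log p)^{1/2}$. Together with Lemma 5(a), this proves the claim. ∎

### A.4 Proof of Theorem 4

**The design.** Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and put $z(x)=\sum_{l=0}^m\tau^lx^le_l$ for a small $\tau>0$. Take $m+1$ disjoint groups of $s$ covariates. Let $\mathcal C$ consist of the coefficient vectors that are constant on each group and zero elsewhere. Let $U$ send the indicator of group $i$ to $z(i)$. Apply Lemma 3 with $k=K$.

Let $J(M)$ be the set of groups contained in $M$. Then $|J(M)|\le m$, and $U_M$ is spanned by $\{z(i):i\in J(M)\}$.

A divided difference of $z$ of order $l$ at these nodes equals $\tau^l\{e_l+O(\tau)\}$. Hence, as $\tau\to0$, the span associated with a set $J$ tends to $\mathrm{span}(e_0,\dots,e_{|J|-1})$. By Newton's interpolation formula, the residual of $z(i)$ from that span is
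$$\tau^{|J|}\{q_J(i)e_{|J|}+o(1)\},\qquad q_J(i)=\prod_{l\in J}(i-l). \tag{6}$$
It is exactly zero if $i\in J$. We choose $\tau$ small, and then $\Lambda$ large in Lemma 3. The errors below are uniform over the finitely many sets and indices, over $1\le a\le\Delta^{1/2}$, and over bounded noise. So the design is chosen before $\pi$.

**A gap in the penalty.** Normalize so that $\min\pi=0$, and put $\pi^*(J)=\min\{\pi(M):J(M)=J\}$. Let $R$ be the supremum in the theorem, assumed finite. Put $B_0=200(R+K)$ and $B_{l+1}=B_l^2$.

Suppose that $B_0\le\Delta^{\alpha_m}$. The function $\pi^*$ takes fewer than $2^{m+1}$ finite values. So for some $l<2^{m+1}$, the interval $(B_l,B_{l+1}]$ contains none of them. Put $a=B_l$, so that $a^2\le\Delta$. Call $J$ *cheap* if $\pi^*(J)\le a$. All other sets have $\pi^*(J)>a^2$.

Let $j\le m$ be the largest size of a cheap set. Among cheap sets $J$ of size $j$ and indices $i\notin J$, choose a pair minimizing $|q_J(i)|$. Define
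$$\mu=\frac{2a+1}{\tau^jq_J(i)}\,z(i)-ae_j .$$
Group $i$ shows that $I_s\le a^2/2\le\Delta$. By (6), the residual of $\mu$ from a cheap set $J'$ behaves as follows in the limit.

- If $i\in J'$, it is $-ae_j$.
- If $J'=J$, it is $(a+1)e_j$.
- If $i\notin J'$, its norm is at least $a+1$. It diverges when $|J'|<j$, and we use the minimality of $|q_J(i)|$ when $|J'|=j$.

**The selected model.** Consider the event that the noise along $e_j$ lies in $[-3,-2]$ and that the other $m+K$ noise coordinates have squared norm at most $4K$. It has probability at least $1/100$. Up to a common constant, the criterion is the residual sum of squares in these $m+1+K$ coordinates plus $2\pi(M)$.

On this event, the least penalized model with $J(M)=J$ has criterion at most
$$(a-1)^2+4K+2a+o(1)=a^2+4K+1+o(1).$$
A model whose set is cheap and contains $i$ has criterion at least $(a+2)^2-o(1)$. A model whose set is not cheap has criterion at least $2a^2$. Since $a\ge200K$, the selected set is cheap and omits $i$.

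The regret is then at least $\{(a+1)^2-a^2\}/2-o(1)\ge a$. This gives $R\ge a/100>R$, a contradiction. Hence $B_0>\Delta^{\alpha_m}$. ∎

## B Technical lemmas

### B.1 Lemma 1 and its proof

**Lemma 1.** *Under Condition 1, there is a random variable $V\ge0$ with $P(V>v)\le e^{-v}$ such that $\|P_MW\|^2\le C(|M|\log p+V)$ for all $M$.*

*Proof.* The unit sphere of a space of dimension at most $d$ has a $1/2$-net of at most $5^d$ points. For $|M|=d$, the sub-Gaussian tail bound gives
$$P\big[\|P_MW\|^2>8\sigma^2\{d\log(10p)+v\}\big]\le(2p)^{-d}e^{-v}.$$
Sum over the at most $p^d$ models of each size $d\ge1$. Then take $V=\max_M\{\|P_MW\|^2/(8\sigma^2)-|M|\log(10p)\}_+$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Condition 1 and $I_s\le\Delta\le p$. Consider a criterion with $\xi=0$ and $\varphi(s)<\infty$, and put*
$$\Psi(d)=(d+s)\log p+\big[(d+s)(\log p)\min\{\Delta,\varphi(d+s)\}\big]^{1/2}.$$
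*There is a constant $C_1=C_1(c_0,\sigma)$ such that*
$$E(\mathrm{Reg})_+\le2\varphi(s)+\max_{d:\,\varphi(d)<\infty}\{C_1\Psi(d)-\varphi(d)/2\}_++C .$$

*Proof.* Write $f=\widehat\theta_{\widehat M}$, $d=|\widehat M|$, $D=\|f-\theta^*\|$ and $x=\|P_{\widehat M\cup S}W\|$. Comparing $\widehat M$ with $S$ gives
$$G:=F(\theta^*)-F(f)+\varphi(s)\ge\varphi(d),\qquad \mathrm{Reg}\le\varphi(s)-G+xD. \tag{7}$$

We bound $D$ in two ways. By (3) and (7), $c_0D^2/4\le2\Delta+\varphi(s)+xD$. Hence $D^2\le C\{\Delta+\varphi(s)+x^2\}$.

Next let $g=\widehat\theta_{\widehat M\cup S}$. Comparing $\widehat M$ with $\widehat M\cup S$ gives $F(f)-F(g)\le\varphi(d+s)$. By (2),
$$c_0D^2/4\le\{F(f)-F(g)\}+\{F(\theta^*)-F(g)\}\le2\varphi(d+s)+G .$$

With $\Gamma=\min\{\Delta,\varphi(d+s)\}$, the two bounds yield $D^2\le C\{\Gamma+\varphi(s)+x^2+G\}$. Substituting in (7) and using the arithmetic–geometric mean inequality, we obtain
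$$\mathrm{Reg}\le2\varphi(s)-\varphi(d)/2+Cx^2+Cx\Gamma^{1/2}.$$

By Lemma 1, $x^2\le C\{(d+s)\log p+V'\}$, where $V'=V1\{V>u\}$. The last two terms above are therefore at most $C_1\Psi(d)+C\{V'+(V'\Delta)^{1/2}\}$. Finally $EV'\le1$, and the Cauchy–Schwarz inequality gives $E(V'\Delta)^{1/2}\le(\Delta p^{-s})^{1/2}\le1$. ∎

### B.3 Lemma 3 and its proof

The next lemma shows that collinearity can impose any linear constraint on sparse coefficient vectors. Write $\mathbb R^M$ for the vectors supported on $M$.

**Lemma 3.** *Let $\mathcal C\subset\mathbb R^p$ be a subspace, $U:\mathcal C\to\mathbb R^g$ a linear map, and $k\ge1$. Put $U_M=U(\mathcal C\cap\mathbb R^M)$. There are $(g+k)\times p$ matrices $Z^\Lambda$ and subspaces $L_M\subset\mathbb R^k$ with the following properties. The span of model $M$ contains $U_M\oplus\{0\}$. If $|M|\le k$, its projection matrix converges to that of $U_M\oplus L_M$ as $\Lambda\to\infty$.*

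*Proof.* Extend $U$ linearly to $\mathbb R^p$, and let $\Pi$ project onto $\mathcal C^\perp$. A generic $k\times p$ matrix $G$ is injective on each of the finitely many spaces $\Pi\mathbb R^M$ with $|M|\le k$. Set $Z^\Lambda\beta=(U\beta,\Lambda G\Pi\beta)$ and $L_M=G\Pi\mathbb R^M$.

The span of model $M$ is generated by $U_M\oplus\{0\}$ and the vectors $(U\beta/\Lambda,G\Pi\beta)$. Here $\beta$ runs through a basis of a complement of $\mathcal C\cap\mathbb R^M$ in $\mathbb R^M$. For $|M|\le k$, these vectors converge to a basis of $\{0\}\oplus L_M$. ∎

In each use of this lemma, we embed $\mathbb R^{g+k}$ isometrically in $\mathbb R^n$ and take the mean in $\mathbb R^g\oplus\{0\}$. Covariates not mentioned in a construction are required to vanish in $\mathcal C$. Terms $o(1)$ refer to $\Lambda\to\infty$, and are uniform over models of size at most $k$ and bounded vectors. Rescaling the columns changes no span, so the designs may be normalized.

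### B.4 Lemma 4 and its proof

**Lemma 4.** *Assume Condition 2, and let $1\le r\le d\le K$. There exist an integer $N$ with $cr\log p\le N\le r\log p$, a set $\Omega\subset\{\pm1\}^N$ with $|\Omega|\ge2^{0.9N}$, a subspace $\mathcal C$ involving at most $p/2$ covariates, and a linear map $U:\mathcal C\to\mathbb R^{1+N}$, such that:*

*(a) For each $\omega\in\Omega$, some model $M_\omega$ of size $d$ has $(1,\omega/\sqrt N)\in U_{M_\omega}$.*

*(b) If $|M|\le2d-r$, then either the first coordinate vanishes on $U_M$, or $U_M$ is the line spanned by $(1,w/\sqrt N)$ for a vector $w$ of odd integers.*

Since $\log p\ge C_0\log2$, we may assume that $N$ exceeds any given absolute constant.

*Proof.* Fix $\alpha\in(0,1)$ with $(1+1/\alpha)^{8\alpha}\le2^{0.1}$. Put
$$\gamma=\alpha^2/192,\qquad t=\lfloor\tfrac12\log_2p\rfloor,\qquad N=\lfloor\gamma rt/2\rfloor,\qquad q=\lceil\alpha N\rceil\le2\alpha N .$$

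**Step 1: parity checks.** Draw four independent uniform maps from $\{1,\dots,N\}$ to $\{1,\dots,q\}$. Let $H$ be the $4q\times N$ matrix whose rows are the indicators of their fibers.

Fix a set $E$ of size $l$, with $1\le l\le\gamma N$. If one map takes no value exactly once on $E$, then at least $l/2$ of its successive values on $E$ repeat an earlier one. This has probability at most $2^l(l/q)^{l/2}$. The probability that this happens for all four maps, for some such $E$, is at most
$$\sum_{1\le l\le\gamma N}\Big(\frac{3N}{l}\Big)^l\Big(\frac{16l^2}{q^2}\Big)^l\le\sum_{l\ge1}4^{-l}<1 .$$
So we can fix $H$ such that every nonempty set of at most $\gamma N$ coordinates meets some row exactly once.

A row with $k$ ones takes at most $k+1$ values on $\{\pm1\}^N$. By the arithmetic–geometric mean inequality, $H\omega$ takes at most $(1+N/q)^{4q}\le2^{0.1N}$ values. Choose a most frequent value $z$, and let $\Omega=\{\omega\in\{\pm1\}^N:H\omega=z\}$. Then $|\Omega|\ge2^{0.9N}$. Moreover:

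$(*)$ If $w\in\mathbb R^N$ satisfies $Hw=z$, and all but at most $\gamma N$ of its entries are $\pm1$, then all its entries are odd integers.

To see this, suppose that the set of entries that are not odd integers is nonempty. Some row meets it at a single index $j$. For $\omega\in\Omega$, that row of the equation $H(w-\omega)=0$ expresses $w_j-\omega_j$ as a sum of even integers. This is a contradiction.

**Step 2: blocks.** Form sets $A_1,\dots,A_d\subset\{1,\dots,N\}$, each from $t$ independent uniform draws. The probability that some $r$ of them together miss more than $\gamma N$ coordinates is at most $d^r2^Ne^{-\gamma rt}$. This is less than one, because Condition 2 gives $\log d\le\gamma t/2$. Fix sets for which any $r$ cover all but at most $\gamma N$ coordinates.

**Step 3: covariates.** Introduce a covariate $(i,a)$ for each $i\le d$ and each $a\in\{\pm1\}^{A_i}$. There are at most $d2^t\le p/2$ of them. Let $\mathcal C$ consist of the vectors $\beta$ for which some $(w_0,w)\in\mathbb R^{1+N}$ satisfies
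$$Hw=w_0z,\qquad\sum_a\beta_{i,a}=w_0,\qquad\sum_a\beta_{i,a}\,a=w_{A_i}\quad(i=1,\dots,d).$$
The pair $(w_0,w)$ is unique. Indeed, the difference of two choices of $w$ lies in the kernel of $H$ and has at most $\gamma N$ nonzero entries, so it vanishes by the choice of $H$. Define $U\beta=(w_0,w/\sqrt N)$.

For (a), give coefficient one to the $d$ covariates $(i,\omega_{A_i})$.

For (b), let $\beta\in\mathcal C\cap\mathbb R^M$ have $w_0=1$. Each of the $d$ blocks has a nonzero coefficient. Since $|M|\le2d-r$, at least $r$ blocks have exactly one. For each of these, $w_{A_i}\in\{\pm1\}^{A_i}$. By Step 2 and $(*)$, all entries of $w$ are odd integers. The affine slice $\{w_0=1\}$ of $U_M$ is therefore discrete, so it is a single point. Hence $U_M$ is a line. ∎

### B.5 Lemma 5 and its proof

**Lemma 5.** *Assume Condition 2. (a) Every procedure has $\mathcal R\ge cu$. (b) Every information criterion has $\varphi(s)\le C\mathcal R$.*

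*Proof.* (a) Take $s$ disjoint groups of $t=\lfloor\frac12\log_2p\rfloor$ observations. Include as covariates all sign vectors supported on one group. Let $\mu$ have independent uniform signs on these $st$ observations and vanish elsewhere. Then $I_s=0$. Any estimator misjudges each sign with probability at least $P\{N(0,1)>1\}$, and each such error costs at least $1/2$.

(b) Assume $\mathcal R<\infty$. Apply Lemma 3 with $k=s$, where $\mathcal C$ requires $s$ given coefficients to be equal and $U$ returns their common value. Let the mean be $a$ in this output coordinate, with $a^2=4\mathcal R+4$. Then $I_s=0$, and every model of size below $s$ has regret at least $a^2/2-o(1)$.

With probability at least $3/4$, the noise in the $s+1$ coordinates has squared norm at most $4(s+1)$. In that case $\|P_MY\|^2\le2a^2+8(s+1)$ for all $M$. If $\varphi(s)>a^2+4(s+1)$, the empty model then beats every model of size at least $s$. This would give $\mathcal R\ge3a^2/8>\mathcal R$. Hence $\varphi(s)\le4\mathcal R+4s+8$, and (a) completes the proof. ∎

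### B.6 Lemma 6 and its proof

**Lemma 6.** *Assume Condition 2 and fix $\eta\in(0,1/3]$. There are constants $0<c_\eta\le1\le C_\eta$ with the following property. Let*
$$s\le d\le K,\qquad d\le k\le\min\{d+s-1,(2-\eta)d\},\qquad C_\eta d\log p\le B\le\Delta,$$
*and put $\delta=c_\eta(Bd\log p)^{1/2}$. If a criterion satisfies $\varphi(d)+\xi C_\eta d\log p\le\delta$ and $\varphi(k+1)\ge B$, then $\mathcal R\ge3\delta/4$.*

*Proof.* **Step 1: the instance.** Take the construction of Lemma 4 with $r=2d-k\ge\eta d$. Add a set $S_0$ of $s$ further covariates, whose coefficients are required to be equal. Their common value is an extra output coordinate. Realize this by Lemma 3 with the given $k$.

The design lies in a space of dimension $g=N+2+k\le2d\log p\le n/2$. Embed this space in $\mathbb R^n$ by sending its basis vectors to the normalized indicators of $g$ disjoint groups of $n_0=\lfloor n/g\rfloor$ observations. Put
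$$a=B^{1/2},\qquad\delta_0=a\sqrt N/30,\qquad a_*^2=a^2/2+\delta_0,\qquad\mu=(a,0,a_*)\in\mathbb R\times\mathbb R^N\times\mathbb R .$$
Choose $c_\eta$ so that $\delta\le\delta_0/3$. For large $C_\eta$ we have $a_*\le a$. The model $S_0$ shows that $I_s\le a^2/2\le\Delta$.

**Step 2: an event of probability at least $3/4$.** Denote the noise in the $g$ coordinates by $(\epsilon_0,\epsilon,\epsilon_*,\epsilon')$, where $\epsilon\in\mathbb R^N$ and $\epsilon'\in\mathbb R^k$. With probability at least $0.9$,
$$|\epsilon_0|\le3,\qquad|\epsilon_*|\le3,\qquad\|\epsilon\|^2+\|\epsilon'\|^2\le Cd\log p. \tag{8}$$

Since $|\Omega|>\sum_{i\le N/4}\binom Ni$, Sauer's lemma [20] gives a set $J$ of at least $N/4$ coordinates on which $\Omega$ takes every sign pattern. Choose $\omega\in\Omega$, as a function of $\epsilon_J$ alone, to match the signs of $\epsilon_J$. Then $\omega^T\epsilon$ has mean at least $0.19N$ and variance at most $N$. With probability at least $0.95$,
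$$\omega^T\epsilon\ge N/6. \tag{9}$$

We next bound $\widehat T$. For any model, let $v_l$ be the mean squared residual in group $l$. The eigenvalues of $\widehat H_M$ are those of a compression of $\mathrm{diag}(v_1,\dots,v_g)$. The mean and the fit are constant on each group. Hence $v_l\ge\chi_l/n_0$, where $\chi_l\sim\chi^2_{n_0-1}$ is the centered sum of squares of the noise in group $l$. Eigenvalue interlacing gives, for all $M$,
$$\widehat T(M)\le\|Y\|^2/n_0+\sum_{l=1}^g\{-\log(\chi_l/n_0)\}_+ .$$
The right side has expectation at most $Cg$, because $\|\mu\|^2\le2n$ and $n_0\ge2$. So with probability at least $0.95$,
$$\widehat T(M)\le C_\eta d\log p\quad\text{for all }M. \tag{10}$$
We work on the event where (8)–(10) hold.

**Step 3: comparison of models.** The first term of (1) equals $-\|P_MY\|^2$. By Lemma 4(a), (8) and (9), for large $N$,
$$\|P_{M_\omega}Y\|^2\ge\tfrac12(a+\sqrt N/7)^2\ge a^2/2+\tfrac{30}{7}\delta_0 .$$
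By (10) and the hypothesis, the criterion of $M_\omega$ is at most $-a^2/2-\frac{16}{7}\delta_0$.

If $|M|>k$, then (8) gives $\|P_MY\|^2\le2a^2$ for large $C_\eta$. Since $\varphi(|M|)\ge a^2$, the criterion of $M$ is nonnegative, and $M$ is not selected.

If $|M|\le k$ and the first coordinate vanishes on $U_M$, then
$$\|P_MY\|^2\le(a_*+3)^2+Cd\log p+o(1)\le a^2/2+2\delta_0 .$$
Here we used that $N$ and $C_\eta$ are large, and that $N\ge c\eta d\log p$. Such a model is not selected either.

The selected model therefore has size at most $k$, and the first coordinate does not vanish on $U_{\widehat M}$. It uses a covariate from each of the $d$ blocks. Since $k<d+s$, it does not contain $S_0$, so the extra coordinate vanishes on $U_{\widehat M}$. By Lemma 4(b), $U_{\widehat M}$ is spanned by $(1,w/\sqrt N,0)$ with $\|w\|^2\ge N$. Hence $\|P_{\widehat M}\mu\|^2\le a^2/2+o(1)$.

On the other hand, $\|P_{S_0}\mu\|^2\ge a^2/2+\delta_0$. By (4), $\mathrm{Reg}\ge\delta_0/2-o(1)\ge\delta$ on an event of probability at least $3/4$. ∎
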